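# Differentially Private Empirical Risk Minimization with Smooth Non-Convex Loss Functions: Optimal Stationarity on Sets of Small Gaussian Width

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stationary points in Differentially Private Empirical Risk Minimization (DP-ERM) with general smooth non-convex losses, a non-smooth convex regularizer and a constraint set $\mathcal C\subseteq\mathbb R^p$. Wang and Xu (2019) bounded the projected gradient by $\tilde O((\sqrt p/(n\epsilon))^{1/2})$. The best later rates are $(\sqrt p/(n\epsilon))^{2/3}$ and $p^{2/3}/(n\epsilon)$, while the known lower bound is $\sqrt p/(n\epsilon)$. We prove the upper bound
$$\tilde O\Big(\frac{\sqrt p+(p\,G_{\mathcal C}^2)^{1/3}}{n\epsilon}\Big),$$
where $G_{\mathcal C}$ is the Gaussian width. This attains the rate $\sqrt p/(n\epsilon)$ on every set of width $O(p^{1/4})$, including the $\ell_1$ ball and the nuclear norm ball of square matrices. In high dimension, we bound the Frank-Wolfe gap by $\tilde O(G_{\mathcal C}^{4/3}/(n\epsilon))$, compared with the earlier $\tilde O(\sqrt{G_{\mathcal C}/(n\epsilon)})$. With matching lower bounds, this determines the minimax rates of both measurements on the $\ell_1$ ball, in low and high dimension, up to logarithmic factors. Like the algorithm behind the $p^{2/3}/(n\epsilon)$ rate, ours does not run in polynomial time.

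## Introduction

Differential privacy (Dwork et al. 2006) limits what a trained model can reveal about one record. Its cost is well understood for convex losses, but not for non-convex ones, even when only a stationary point is required.

**Definition 1 (DP-ERM).** Let $D=(z_1,\dots,z_n)\in\mathcal X^n$, let $\mathcal C\subseteq\mathbb R^p$ be closed and convex, and let $r:\mathbb R^p\to\mathbb R$ be a convex regularizer that does not depend on $D$. Put
$$F(x)=\frac1n\sum_{i=1}^n f(x,z_i),\qquad F^r=F+r .$$
The task is to output, with $(\epsilon,\delta)$-differential privacy, a point $x^{\rm priv}\in\mathcal C$ that is nearly stationary for $F^r$ on $\mathcal C$.

Earlier work leaves two questions.

1. Can a general smooth non-convex loss be handled at the convex rate $\sqrt p/(n\epsilon)$?
2. When $p\gg n$, is the $(n\epsilon)^{-1/2}$ decay in the Gaussian width bounds of Wang and Xu (2019) necessary?

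We answer the first affirmatively for all sets of width $O(p^{1/4})$, and the second negatively. **Table 1** compares the bounds.

| Method | Smoothness of | Utility upper bound | Non-smooth regularizer | Measurement |
|---|---|---|---|---|
| Wang and Xu 2019 | $F$ | $(\sqrt p/m)^{1/2}$ | Yes | Projected gradient |
| Arora et al. 2023; Tran and Cutkosky 2022 | each loss | $(\sqrt p/m)^{2/3}$ | No | Gradient |
| Lowy, Ghafelebashi, and Razaviyayn 2023 | each loss | $(\sqrt p/m)^{2/3}$ | Yes | Projected gradient |
| Lowy, Ullman, and Wright 2024 | each loss | $p^{2/3}/m$ | No | Gradient |
| **Theorem 2** | each loss | $(\sqrt p+(pW^2)^{1/3})/m$ | Yes | Projected gradient |
| **Theorem 2** | $F$ | $\sqrt p/m+p^{1/4}W^{1/3}/m^{2/3}$ | Yes | Projected gradient |
| **Theorem 5** | each loss | $(W/m)^{1/2}$ if $W^3\le m$ | Yes | Projected gradient |
| Wang and Xu 2019 | $F$ | $(W/m)^{1/2}$ | Mirror only | Frank-Wolfe gap, mirror projected gradient |
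| **Theorem 4** | each loss | $W^{4/3}/m$ | Yes | Frank-Wolfe gap, mirror projected gradient |
| **Theorem 4** | $F$ | $W^{5/6}/m^{2/3}$ | Yes | Frank-Wolfe gap, mirror projected gradient |

*Table 1: Here $m\asymp n\epsilon/\sqrt{\ln(1/\delta)}$ and $W=\max\{1,G_{\mathcal C}\}$. Lipschitz constants, smoothness constants and radii are $O(1)$, and logarithms are omitted.*

Our contributions are the following.

1. In low dimension, we first give a private warm start with excess risk $\tilde O(W^2/m)$ (**Algorithm 1**). It selects nested cells of decreasing radius. On a cell of radius $\eta$, it releases the linear part of $F$ with Gaussian noise, so the exponential mechanism has to protect only the Taylor remainder. The remainder has sensitivity $\eta^2/n$, and the logarithm of the number of subcells is $O(W^2/\eta^2)$, so the radius cancels. A private descent (**Algorithm 2**) then gives our main result, Theorem 2.
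2. In high dimension, we run the descent with a penalty in the norm induced by $\mathcal C$. The bounds then depend on $W$ in place of $p$. On the $\ell_1$ ball, the Frank-Wolfe gap falls from $\tilde O(1/\sqrt{n\epsilon})$ to the optimal $\tilde O(1/(n\epsilon))$.

The results have two limits. They concern sample complexity only, since Algorithm 1 enumerates nets and solves non-convex subproblems. Also, on the Euclidean ball our bound equals the known $\min\{p^{2/3}/m,(\sqrt p/m)^{2/3}\}$, so that case remains open. All proofs are in the supplemental material at the end.

## Related Work

For convex losses, Bassily, Smith, and Thakurta (2014) found the optimal excess risk, and Talwar, Thakurta, and Zhang (2014) replaced $\sqrt p$ by the Gaussian width.

For non-convex losses, one line of work perturbs gradients. Wang and Xu (2019) treated constraints and non-smooth regularizers in this way. Arora et al. (2023) and Tran and Cutkosky (2022) reached the exponent $2/3$ by variance reduction, and Lowy, Ghafelebashi, and Razaviyayn (2023) gave a proximal version. Arora et al. also proved the lower bound $\Omega(\sqrt p/(n\epsilon))$ without constraints. Bassily, Guzmán, and Menart (2021) bounded the Frank-Wolfe gap of the population risk.

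A second line uses global minimization. The exponential mechanism has excess risk $\tilde O(p/(n\epsilon))$; see Ganesh et al. (2023). The work closest to ours is Lowy, Ullman, and Wright (2024), who use this mechanism as a warm start and obtain $\tilde O(p^{2/3}/(n\epsilon))$. They reach $\tilde O(\sqrt p/(n\epsilon))$ under quasar-convexity or a Kurdyka–Łojasiewicz condition. We make no such assumption on the loss.

We borrow several ideas:

- The two-stage plan is due to Lowy, Ullman, and Wright.
- The gradient estimator and fixed-length steps are those of SPIDER (Fang et al. 2018), privatized as in Arora et al.
- Shrinking the domain to reduce sensitivity is known as localization (Bassily, Smith, and Thakurta 2014; Feldman, Koren, and Talwar 2020).
- Nets at many scales come from Dudley's chaining, which Błasiok et al. (2019) used for private query release.
- Our lower bound is a standard fingerprinting argument (Bun, Ullman, and Vadhan 2014; Dwork et al. 2015), adapted to constraints.

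The new step is to split off the linear part at every scale of the chain.

## Preliminaries

Let $B(c,\eta)$ be the closed Euclidean ball, and let $B_1$ and $B_2$ be the unit $\ell_1$ and $\ell_2$ balls. Unless stated otherwise, $\mathcal C\subseteq B_2$ is compact and convex with non-empty interior. Other constant radii, Lipschitz constants and smoothness constants follow by rescaling.

**Assumption 1.** Each $f(\cdot,z)$ is continuously differentiable, $\|\nabla f(x,z)\|_2\le1$ on $\mathcal C$, and $\nabla f(\cdot,z)$ is 1-Lipschitz on $\mathcal C$.

This is the assumption behind the later rates in Table 1. Wang and Xu (2019) need only the following weaker one, which we also treat.

**Assumption 2.** Each $f(\cdot,z)$ is continuously differentiable, $\|\nabla f(x,z)\|_2\le1$ on $\mathcal C$, and $\nabla F$ is 1-Lipschitz on $\mathcal C$.

**Definition 2 (Differential Privacy).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in S]\le e^\epsilon\Pr[\mathcal A(D')\in S]+\delta$ for all events $S$ and all $D,D'$ that differ in one record. It is $\rho$-zCDP if, for all such pairs and all $a>1$, the Rényi divergence of order $a$ between $\mathcal A(D)$ and $\mathcal A(D')$ is at most $\rho a$.

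**Lemma 1** (Bun and Steinke 2016).

- Adding $N(0,\sigma^2I_p)$ to a query of $\ell_2$-sensitivity $\kappa$ is $\kappa^2/(2\sigma^2)$-zCDP.
- An $(\epsilon_0,0)$-DP algorithm is $\epsilon_0^2/2$-zCDP.
- The zCDP parameters add under adaptive composition.
- A $\rho$-zCDP algorithm is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.

**Lemma 2** (Exponential Mechanism; McSherry and Talwar 2007). Let the scores $S(c)$, for $c$ in a finite set $\mathcal N$, have sensitivity at most $\kappa$. Drawing $c$ with probability proportional to $\exp(-\epsilon_0S(c)/(2\kappa))$ is $(\epsilon_0,0)$-DP. With probability at least $1-e^{-\tau}$,
$$S(c)\le\min S+\frac{2\kappa}{\epsilon_0}(\ln|\mathcal N|+\tau).$$

**Definition 3 (Gaussian Width).** For compact $A\subset\mathbb R^p$, let $G_A=\mathbb E\max_{u\in A}\langle\xi,u\rangle$ with $\xi\sim N(0,I_p)$.

**Lemma 3** (see Ledoux and Talagrand 1991). Let $A\subseteq B(0,R)$ be compact.

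1. (Sudakov) For each $\eta>0$, there is an $\eta$-net $\mathcal N\subseteq A$ of $A$ with $\ln|\mathcal N|=O(G_A^2/\eta^2)$.
2. (Concentration) If $\xi\sim N(0,\sigma^2I_p)$, then $\max_{u\in A}\langle\xi,u\rangle\le\sigma(G_A+R\sqrt{2\tau})$ with probability at least $1-e^{-\tau}$.

A symmetric convex body $\mathcal B$ is the unit ball of a norm $\|\cdot\|_{\mathcal B}$, whose dual is $\|v\|_{\mathcal B^*}=\max_{u\in\mathcal B}\langle u,v\rangle$. Put $\bar{\mathcal C}=(\mathcal C-\mathcal C)/2$. Then $\bar{\mathcal C}\subseteq B_2$ and $G_{\bar{\mathcal C}}=G_{\mathcal C}$. If $\mathcal C$ is symmetric about the origin, then $\bar{\mathcal C}=\mathcal C$.

**Definition 4 (Measurements).** For $x\in\mathcal C$ and $\gamma>0$, the **projected gradient** is $\mathcal P_\gamma(x)=(x-x^+)/\gamma$, where
$$x^+=\arg\min_{u\in\mathcal C}\Big\{\langle\nabla F(x),u\rangle+r(u)+\frac1{2\gamma}\|u-x\|_2^2\Big\}.$$
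The **mirror projected gradient** $\mathcal P^\phi_\gamma(x)$ replaces $\frac12\|u-x\|_2^2$ by $\phi(u)-\phi(x)-\langle\nabla\phi(x),u-x\rangle$. Here $\phi$ is continuously differentiable and 1-strongly convex in $\|\cdot\|_{\bar{\mathcal C}}$. The **Frank-Wolfe gap** is
$$\mathcal G(x)=\max_{u\in\mathcal C}\{\langle\nabla F(x),x-u\rangle+r(x)-r(u)\}.$$

These are the measurements of Theorems 2, 5 and 4 of Wang and Xu (2019), respectively. We evaluate all three with the exact gradient.

Throughout, $0<\epsilon\le1$, $0<\delta\le1/e$ and $0<\beta\le1/2$. We write
$$\rho=\frac{\epsilon^2}{9\ln(1/\delta)},\qquad m=n\sqrt\rho,\qquad W=\max\{1,G_{\mathcal C}\},\qquad H=\min\{W^2,m\}.$$
By Lemma 1, $\rho$-zCDP implies $(\epsilon,\delta)$-DP. We assume $m\ge\max\{2,W\}$, since otherwise the bounds are of at least constant order. Thus $1\le W\le H\le m$. In the theorems, $\tilde O$ hides only constants and powers of $\ln(m/\beta)$.

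## Low Dimension Case

### A Warm Start by Chaining

Let $\eta_k=2^{1-k}$, and fix an $\eta_k$-net $\mathcal N_k\subseteq\mathcal C$ as in Lemma 3. The depth $K$ and the sensitivity parameters $\kappa_k$ are as follows.

- Under Assumption 1, $K=\lceil\frac12\log_2(m/H)\rceil$ and $\kappa_k=\eta_k^2$.
- Under Assumption 2, $K=\lceil\frac13\log_2(m/H)\rceil$ and $\kappa_k=4\eta_k$.

> **Algorithm 1** DP-Chain
>
> Set $\epsilon_0=\sqrt{\rho/(2K+1)}$, $\sigma_0=2/(n\epsilon_0)$ and $\mathcal C_0=\mathcal C$. Fix any $c_0\in\mathcal C$. For $k=0,\dots,K$:
>
> 1. Release $v_k=\nabla F(c_k)+\xi_k$, where $\xi_k\sim N(0,\sigma_0^2I_p)$.
> 2. If $k=K$, **return** $x_0\in\arg\min_{x\in\mathcal C_K}\{\langle v_K,x\rangle+r(x)\}$.
> 3. Define
> $$Q_k(x)=\langle v_k,x-c_k\rangle+r(x)+\big[F(x)-F(c_k)-\langle\nabla F(c_k),x-c_k\rangle\big].$$
> 4. For each $c\in\mathcal N_{k+1}$ such that $\mathcal C_k\cap B(c,\eta_{k+1})$ is non-empty, let $S_k(c)$ be the minimum of $Q_k$ on that set.
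> 5. Draw $c_{k+1}$ from these candidates with probability proportional to $\exp(-n\epsilon_0S_k(c)/(2\kappa_k))$.
> 6. Set $\mathcal C_{k+1}=\mathcal C_k\cap B(c_{k+1},\eta_{k+1})$.

Each cell is scored by its best point, so the coarse scales cause no discretization error.

**Theorem 1.** Algorithm 1 is $\rho/2$-zCDP. With probability at least $1-\beta/2$, its output satisfies $F^r(x_0)-\min_{\mathcal C}F^r\le\Delta$. The number $\Delta$ does not depend on the data, and
$$\Delta=\tilde O(H/m)\ \text{ under Assumption 1},\qquad \Delta=\tilde O\big((H/m)^{2/3}\big)\ \text{ under Assumption 2}.$$

### Reaching the Convex Rate with a Non-Smooth Regularizer

The second stage takes a step length $s>0$ and a symmetric convex body $\mathcal B\subseteq B_2$. It refreshes its gradient estimate every $\ell$ steps, where $\ell=\lceil1/s\rceil$ under Assumption 1 and $\ell=1$ under Assumption 2. A penalty in $\|\cdot\|_{\mathcal B}$ absorbs the noise, so that with high probability every step decreases $F^r$.

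> **Algorithm 2** DP-Descent$(x_0,\Delta,s,\mathcal B)$
>
> Set $T=\lfloor2\Delta/s^2\rfloor+1$, $\sigma^2=8\lceil T/\ell\rceil/m^2$ and $\lambda=\sqrt2\,\sigma\big(G_{\mathcal B}+\sqrt{2\ln(2T/\beta)}\big)$. For $t=0,\dots,T-1$:
>
> 1. If $\ell$ divides $t$, release $g_t=\nabla F(x_t)+N(0,\sigma^2I_p)$. Otherwise, release
> $$g_t=g_{t-1}+\nabla F(x_t)-\nabla F(x_{t-1})+N(0,s\sigma^2I_p).$$
> 2. Compute
> $$u_t=\arg\min_{u\in\mathcal C}\{\langle g_t,u\rangle+r(u)+\lambda\|u-x_t\|_{\mathcal B}+\|u-x_t\|_2^2\}.$$
> 3. If $\|u_t-x_t\|_2\le s$, **return** $u_t$.
> 4. Set $x_{t+1}=x_t+s(u_t-x_t)/\|u_t-x_t\|_2$.
>
> If the loop ends, **return** $x_T$.

Below, $x^{\rm priv}$ is the output of Algorithm 2 when run with $x_0$ and $\Delta$ from Theorem 1. The proofs specify $s$.

**Theorem 2 (Main).** Take $\mathcal B=B_2$. There is a choice of $s$ for which $x^{\rm priv}$ is $(\epsilon,\delta)$-DP and, with probability at least $1-\beta$, the following holds for every $\gamma>0$. Under Assumption 1,
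$$\|\mathcal P_\gamma(x^{\rm priv})\|_2=\tilde O\Big(\frac{\sqrt p+(pH)^{1/3}}{m}\Big).\tag{1}$$
In particular, if $G_{\mathcal C}=O(p^{1/4})$, then
$$\|\mathcal P_\gamma(x^{\rm priv})\|_2=\tilde O\Big(\frac{\sqrt{p\ln(1/\delta)}}{n\epsilon}\Big).$$
Under Assumption 2,
$$\|\mathcal P_\gamma(x^{\rm priv})\|_2=\tilde O\Big(\frac{\sqrt p}m+\Big(\frac{\sqrt p}m\Big)^{1/2}\Big(\frac Hm\Big)^{1/6}\Big).\tag{2}$$

**Remark 1.** The better of the two previous rates can be written as $(p\min\{p,m\})^{1/3}/m$. Since $H\le\min\{p,m\}$, bound (1) is never worse, up to logarithms, in the non-trivial range $m\ge\sqrt p$. It is better when $W^2\ll\min\{p,m\}$ and $m\gg\sqrt p$.

For example, take the $\ell_1$ ball with $m=p$. Wang and Xu obtain $p^{-1/4}$, the later rates give $p^{-1/3}$, and (1) gives the optimal $p^{-1/2}$. Under Wang and Xu's weaker smoothness assumption, the second term of (2) is their bound multiplied by $(H/m)^{1/6}\le1$.

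**Remark 2.** If $r$ is $L_r$-Lipschitz on $\mathcal C$, all three measurements are at most $2(1+L_r)$. Taking $\beta=1/(m(1+L_r))$ therefore gives our upper bounds in expectation.

The $\ell_1$ ball has width at most $\sqrt{2\ln(2p)}$. The nuclear norm ball of $\sqrt p\times\sqrt p$ matrices has width at most $2p^{1/4}$. Both satisfy the condition in Theorem 2. A regularizer can play the same role as the constraint.

**Corollary 1.** Let $\mathcal C=\mathbb R^p$ and $r=\mu\|\cdot\|$, where $\mu>0$ and $\|\cdot\|$ is the $\ell_1$ norm or the nuclear norm of square matrices. Suppose that Assumption 1 holds and that $F(0)-\inf F\le R\mu$ for a known constant $R\ge1$. Then an $(\epsilon,\delta)$-DP algorithm achieves $\|\mathcal P_\gamma(x^{\rm priv})\|_2=\tilde O(\sqrt p/m)$ with probability at least $1-\beta$.

### A Matching Lower Bound

A constraint can make the problem easier, so we need a lower bound on the set $\mathcal C$ itself.

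**Theorem 3.** Let $\delta\le1/(60n)$, $\gamma\le4$ and $r=0$. Suppose that $\mathcal C$ contains a cube of dimension $d\ge400$ and side $2/(n\epsilon)$. There is a loss satisfying Assumption 1 such that every $(\epsilon,\delta)$-DP algorithm, on some dataset, outputs $x$ with
$$\Pr\Big[\|\mathcal P_\gamma(x)\|_2\ge\frac{\sqrt d}{3840\,n\epsilon}\Big]\ge\frac1{24}.$$

Every convex body contains such a cube with $d=p$ once $n\epsilon$ is large enough. In that range, (1) is optimal up to logarithms on each body of width $O(p^{1/4})$.

## High Dimension Case

### Utility in Frank-Wolfe Gap

Theorem 1 does not involve $p$. To remove $p$ from the second stage as well, we measure the noise in the dual norm of $\bar{\mathcal C}$.

**Theorem 4.** Take $\mathcal B=\bar{\mathcal C}$. There is a choice of $s$ for which $x^{\rm priv}$ is $(\epsilon,\delta)$-DP and, with probability at least $1-\beta$, for all $\phi$ and $\gamma$,
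$$\mathcal G(x^{\rm priv})+\|\mathcal P^\phi_\gamma(x^{\rm priv})\|_2=
\begin{cases}\tilde O\big(\min\{W^{4/3}/m,\ (W/m)^{2/3}\}\big)&\text{under Assumption 1},\\[2pt]
\tilde O\big(\min\{W^{5/6}/m^{2/3},\ (W/m)^{1/2}\}\big)&\text{under Assumption 2}.\end{cases}$$

### Utility in Norm of Projected Gradient

The Euclidean projected gradient also admits a bound free of $p$.

**Theorem 5.** Take $\mathcal B=\bar{\mathcal C}$ and let Assumption 1 hold. There is a choice of $s$ for which $x^{\rm priv}$ is $(\epsilon,\delta)$-DP and, with probability at least $1-\beta$,
$$\|\mathcal P_{1/2}(x^{\rm priv})\|_2=\tilde O\Big(\sqrt{\frac Wm}+\Big(\frac{W^2H}{m^3}\Big)^{1/5}\Big).$$
If $W^3\le m$, this is $\tilde O(\sqrt{W/m})$.

**Corollary 2.** Let $\delta\le1/(60n)$, $\min\{p,n\epsilon\}\ge400$ and $\beta=1/25$. Under Assumption 1, the minimax rates are as follows, up to factors polylogarithmic in $n$, $p$ and $1/\delta$.

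| Constraint set | Measurement | Minimax rate |
|---|---|---|
| $B_1$ | Frank-Wolfe gap | $1/(n\epsilon)$ |
| $B_1$ | Norm of $\mathcal P_{1/2}$ | $\min\{\sqrt p/(n\epsilon),\ 1/\sqrt{n\epsilon}\}$ |
| $B_2\cap wB_1$, with $1\le w\le\min\{p^{1/4},(n\epsilon)^{1/3}\}$ | Norm of $\mathcal P_{1/2}$ | $\min\{\sqrt p/(n\epsilon),\ \sqrt{w/(n\epsilon)}\}$ |
| Nuclear norm ball of square matrices, with $n\epsilon\ge p^{3/4}$ | Norm of $\mathcal P_{1/2}$ | $\sqrt p/(n\epsilon)$ |

**Remark 3.** The lower bounds use convex losses. In all four cases, therefore, non-convexity changes the minimax rate by at most logarithmic factors.

## Supplemental Material

### Proof of Theorem 1

By construction, $c_k\in\mathcal C$, and $\mathcal C_k$ is a non-empty compact subset of $\mathcal C\cap B(c_k,\eta_k)$.

*Privacy.* Given the earlier releases, $\nabla F(c_k)$ has sensitivity $2/n$. Thus each release $v_k$ is $\epsilon_0^2/2$-zCDP.

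Now condition also on $v_k$. The cell $\mathcal C_k$, the list of candidates and the first two terms of $Q_k$ are then fixed. The bracket in $Q_k$ is the average of the remainders
$$f(x,z_i)-f(c_k,z_i)-\langle\nabla f(c_k,z_i),x-c_k\rangle .$$
For $x\in\mathcal C_k$, each remainder has absolute value at most $\eta_k^2/2$ under Assumption 1. By the gradient bound alone, it is at most $2\eta_k$. In either case, replacing a record changes $Q_k$ by at most $\kappa_k/n$, uniformly on $\mathcal C_k$. The same bound holds for each minimum $S_k(c)$.

By Lemmas 1 and 2, the draw of $c_{k+1}$ is $\epsilon_0^2/2$-zCDP. The $2K+1$ releases together are $\rho/2$-zCDP, and $x_0$ is a function of them.

*Utility.* Put $\tau=\ln((4K+2)/\beta)$. By Lemmas 2 and 3 and a union bound, with probability at least $1-\beta/2$,
$$\max_{x,y\in\mathcal C}\langle\xi_k,x-y\rangle\le\omega:=2\sigma_0(W+\sqrt{2\tau})\qquad(0\le k\le K)$$
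and
$$S_k(c_{k+1})-\min_cS_k(c)\le e_k:=\frac{2\kappa_k}{n\epsilon_0}(\ln|\mathcal N_{k+1}|+\tau)\qquad(0\le k<K).$$
We work on this event.

Let $M_k=\min_{\mathcal C_k}F^r$, attained at $y_k$. The candidate subcells cover $\mathcal C_k$, so $\min_cS_k(c)\le Q_k(y_k)$. Hence some $y\in\mathcal C_{k+1}$ has $Q_k(y)\le Q_k(y_k)+e_k$. Since
$$Q_k(x)=F^r(x)-F(c_k)+\langle\xi_k,x-c_k\rangle,$$
we get $M_{k+1}\le F^r(y)\le M_k+e_k+\omega$.

On $\mathcal C_K$, smoothness of $F$ gives
$$\big|F^r(x)-F(c_K)-\langle v_K-\xi_K,x-c_K\rangle-r(x)\big|\le\eta_K^2/2 .$$
Comparing $x_0$ with $y_K$ yields $F^r(x_0)\le M_K+\omega+\eta_K^2$.

We sum these inequalities, using Sudakov's bound and $n\epsilon_0=m/\sqrt{2K+1}$:
$$F^r(x_0)-M_0\le\Delta:=\eta_K^2+(K+1)\omega+\sum_{k<K}e_k
=\eta_K^2+\tilde O\Big(\frac Wm+\frac{W^2}m\sum_{k<K}\frac{\kappa_k}{\eta_k^2}\Big).$$
Recall that $W\le H\le m$. If $K=0$, the sum is empty. If $K\ge1$, then $H=W^2$.

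- Under Assumption 1, $\eta_K^2\le4H/m$ and the sum equals $K$. Hence $\Delta=\tilde O(H/m)$.
- Under Assumption 2, $\eta_K=\Theta((H/m)^{1/3})$ and the sum is at most $4/\eta_K$. Hence $\Delta=\tilde O((H/m)^{2/3})$. ∎

### Analysis of Algorithm 2

**Lemma 4.** Algorithm 2 is $\rho/2$-zCDP. Suppose that $F^r(x_0)-\inf_{\mathcal C}F^r\le\Delta$. Then, with probability at least $1-\beta/2$, its output $x$ satisfies
$$\langle\nabla F(x),x-u\rangle+r(x)-r(u)\le3s\|x-u\|_2+2\lambda\|x-u\|_{\mathcal B}\quad\text{for all }u\in\mathcal C.\tag{3}$$
This also holds when $\mathcal C$ is unbounded.

*Proof.* A refresh has sensitivity $2/n$ and costs $2/(n\sigma)^2$ in zCDP. Other releases occur only under Assumption 1. Since $\|x_t-x_{t-1}\|_2=s$, each has sensitivity $2s/n$ and costs $2s/(n\sigma)^2$. As $(\ell-1)s\le1$, a period of $\ell$ steps costs at most $4/(n\sigma)^2$. The total is at most $4\lceil T/\ell\rceil/(n\sigma)^2=\rho/2$.

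For utility, draw all noise vectors in advance. The error $g_t-\nabla F(x_t)$ is the sum of the noise vectors since the last refresh, inclusive. This sum is a centered isotropic Gaussian with variance at most $2\sigma^2$ per coordinate. By Lemma 3, with probability at least $1-\beta/2$,
$$\|g_t-\nabla F(x_t)\|_{\mathcal B^*}\le\lambda\quad\text{at every iteration}.\tag{4}$$

Suppose that iteration $t$ does not return, so that $h:=\|u_t-x_t\|_2>s$. The function
$$\psi(u)=\langle g_t,u-x_t\rangle+r(u)-r(x_t)+\lambda\|u-x_t\|_{\mathcal B}$$
is convex and vanishes at $x_t$. The definition of $u_t$ gives $\psi(u_t)\le-h^2$. Hence $\psi(x_{t+1})\le(s/h)\psi(u_t)\le-s^2$. By smoothness and (4),
$$F^r(x_{t+1})-F^r(x_t)\le\psi(x_{t+1})+s^2/2\le-s^2/2 .$$
Since $Ts^2/2>\Delta$, some iteration returns $x=u_t$ with $\|x-x_t\|_2\le s$.

By optimality of $u_t$, there are $\zeta\in\partial r(x)$ and a vector $b$ with $\|b\|_{\mathcal B^*}\le1$ such that
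$$\langle g_t+\zeta+\lambda b+2(x-x_t),\,x-u\rangle\le0\quad\text{for all }u\in\mathcal C.$$
Also $r(x)-r(u)\le\langle\zeta,x-u\rangle$. The left side of (3) is therefore at most
$$\langle\nabla F(x)-\nabla F(x_t)-2(x-x_t),\,x-u\rangle+\langle\nabla F(x_t)-g_t-\lambda b,\,x-u\rangle .$$
The first vector has $\ell_2$ norm at most $3s$. By (4), the second has $\mathcal B^*$ norm at most $2\lambda$. ∎

**Lemma 5.** Suppose that $x\in\mathcal C$ satisfies (3).

1. If $\mathcal B=B_2$, then $\|\mathcal P_\gamma(x)\|_2\le3s+2\lambda$.
2. If $\mathcal B=\bar{\mathcal C}$, then $\mathcal G(x)\le6s+4\lambda$ and $\|\mathcal P^\phi_\gamma(x)\|_2\le3s+2\lambda$.
3. If $\mathcal B=\bar{\mathcal C}$, then $\|\mathcal P_\gamma(x)\|_2\le3s+2\sqrt{\lambda/\gamma}$.

*Proof.* Testing the optimality condition of $x^+$ at the point $x$, and using strong convexity, gives
$$\frac1\gamma\|x-x^+\|^2\le\langle\nabla F(x),x-x^+\rangle+r(x)-r(x^+).\tag{5}$$
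The norm is $\|\cdot\|_2$ for $\mathcal P_\gamma$ and $\|\cdot\|_{\bar{\mathcal C}}$ for $\mathcal P^\phi_\gamma$. Combining (5) with (3) at $u=x^+$ proves part 1. Since $\|\cdot\|_2\le\|\cdot\|_{\bar{\mathcal C}}$, it also proves the mirror bound in part 2.

For $u\in\mathcal C$ we have $\|x-u\|_2\le\|x-u\|_{\bar{\mathcal C}}\le2$, so (3) bounds $\mathcal G(x)$. With (5), the same fact gives
$$\gamma\|\mathcal P_\gamma(x)\|_2^2\le3s\gamma\|\mathcal P_\gamma(x)\|_2+4\lambda,$$
which implies part 3. ∎

### Proofs of Theorems 2, 4 and 5

The two stages together are $\rho$-zCDP, and hence $(\epsilon,\delta)$-DP. By Theorem 1 and Lemma 4, inequality (3) holds with probability at least $1-\beta$.

Put $\nu=\sqrt p/m$ if $\mathcal B=B_2$, and $\nu=W/m$ if $\mathcal B=\bar{\mathcal C}$. Every choice below has $s\ge1/m$, and $\Delta=\tilde O(1)$, so $\ln T=O(\ln(m/\beta))$. Moreover, $\lceil T/\ell\rceil\le1+2\Delta/(\ell s^2)$. Therefore
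$$\lambda=\begin{cases}\tilde O\big(\nu+\nu\sqrt{H/(ms)}\big)&\text{under Assumption 1},\\[2pt]
\tilde O\big(\nu+\nu(H/m)^{1/3}/s\big)&\text{under Assumption 2}.\end{cases}\tag{6}$$

*Theorems 2 and 4.* Choose $s=(\nu^2H/m)^{1/3}$ under Assumption 1, and $s=\nu^{1/2}(H/m)^{1/6}$ under Assumption 2. In both cases (6) gives $\lambda=\tilde O(\nu+s)$. By parts 1 and 2 of Lemma 5, the measurements are $\tilde O(\nu+s)$.

For $\nu=\sqrt p/m$, this gives (1) and (2). If $G_{\mathcal C}=O(p^{1/4})$, then $(pH)^{1/3}=O(\sqrt p)$.

For $\nu=W/m$, the inequalities $W\le H\le m$ give $\nu\le s$. Substituting $H=\min\{W^2,m\}$ in $s$ gives Theorem 4.

*Theorem 5.* Choose $s=\sqrt{W/m}+(W^2H/m^3)^{1/5}$. Then $\nu\le s^2$ and $\nu^2H/(ms)\le s^4$, so (6) gives $\lambda=\tilde O(s^2)$. Part 3 of Lemma 5 gives the bound $\tilde O(s)$. Finally, $W^3\le m$ implies $(W^4/m^3)^{1/5}\le\sqrt{W/m}$. ∎

### Proof of Corollary 1

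If $\|x\|>R$, then $F^r(x)>\inf F+R\mu\ge F^r(0)$. Thus $F^r$ has a global minimizer in $\{\|x\|\le R\}$.

Run Algorithm 1 on the unit ball of $\|\cdot\|$, with losses $f(Ry,z)/R^2$ and regularizer $r(Ry)/R^2$. These losses satisfy Assumption 1, and this ball has $W^2=O(\sqrt p)$. Scaling back gives a point whose excess risk over $\mathbb R^p$ is at most $\Delta=\tilde O(R^2\sqrt p/m)$.

Now run Algorithm 2 on $\mathbb R^p$ with $\mathcal B=B_2$ and $s=\sqrt p/m$. Then $\Delta/s=\tilde O(1)$, so $\lambda=\tilde O(\sqrt p/m)$. Lemma 4 and part 1 of Lemma 5 finish the proof, since neither uses boundedness. ∎

### Proof of Theorem 3

*The instance.* Let $x^\circ$ be the center of the cube, and identify the span of its edges with $\mathbb R^d$, using the edge directions as axes. For $z\in B_2$, let
$$f(x,z)=\tfrac18\|x-x^\circ-z\|_2^2 .$$
This loss satisfies Assumption 1.

Put $j=\lfloor1/\epsilon\rfloor$ and $N=\lfloor\sqrt d/20\rfloor$. The cube lies in $B_2$, so $\sqrt d\le n\epsilon$ and $Nj\le n$. Given $y_1,\dots,y_N\in\{\pm1\}^d$ with mean $\bar y$, form a dataset with $j$ copies of each $y_i/\sqrt d$, padded with zeros. Then $\nabla F(x)=(x-x^*)/4$, where
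$$x^*=x^\circ+a\bar y,\qquad a=\frac{Nj}{n\sqrt d}\in\Big[\frac1{80n\epsilon},\frac1{20n\epsilon}\Big].$$
In particular $x^*\in\mathcal C$. For $\gamma\le4$, the point $x-\gamma\nabla F(x)$ lies between $x$ and $x^*$. Hence $\mathcal P_\gamma(x)=(x-x^*)/4$.

Suppose that the theorem fails for some algorithm. Then on every dataset, $\|x-x^*\|_2\le a\sqrt d/12$ with probability at least $23/24$. Let $\hat y$ consist of the $d$ cube coordinates of $(x-x^\circ)/a$, clipped to $[-1,1]$. For every input,
$$\mathbb E\|\hat y-\bar y\|_2\le\frac{\sqrt d}{12}+\frac{2\sqrt d}{24}=\frac{\sqrt d}6 .\tag{7}$$
By group privacy, $\hat y$ is a $(1,\delta')$-DP function of $(y_1,\dots,y_N)$, with $\delta'=ej\delta$. Note that $N\delta'\le en\delta\le1/20$.

*Accuracy forces correlation.* Draw $\theta$ uniformly from $[-1,1]^d$. Given $\theta$, draw all entries $y_{ik}\in\{\pm1\}$ independently with mean $\theta_k$. Let $Z_i=\langle\hat y,y_i-\theta\rangle$ and $h_k(\theta)=\mathbb E[\hat y_k\mid\theta]$. Differentiating the likelihood gives
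$$\mathbb E\Big[\hat y_k\sum_i(y_{ik}-\theta_k)\,\Big|\,\theta\Big]=(1-\theta_k^2)\,\frac{\partial h_k}{\partial\theta_k}.$$
Integrate by parts in $\theta_k$ and sum over $k$. Since $\mathbb E\langle\theta,\bar y\rangle=d/3$ and $\|\theta\|_2\le\sqrt d$, inequality (7) gives
$$\sum_i\mathbb EZ_i=2\,\mathbb E\langle\theta,\hat y\rangle\ge2\Big(\frac d3-\frac d6\Big)=\frac d3 .$$

*Privacy limits correlation.* Let $\hat y'$ be the output when $y_i$ is replaced by a fresh draw given $\theta$, and put $Z_i'=\langle\hat y',y_i-\theta\rangle$. Given $\theta$, the vectors $\hat y'$ and $y_i$ are independent, so $\mathbb E(Z_i')^2\le d$. Also $|Z_i|\le2d$. Integrating the privacy inequality over the upper tail of $Z_i$ gives
$$\mathbb EZ_i\le e\,\mathbb E\max\{Z_i',0\}+2d\delta'\le e\sqrt d+2d\delta' .$$
Thus $\sum_i\mathbb EZ_i\le ed/20+d/10<d/3$, a contradiction. ∎

### Proof of Corollary 2

The upper bounds follow from Theorems 2, 4 and 5. For the third row, note that $B_2\cap wB_1$ has width at most $w\sqrt{2\ln(2p)}$.

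For the lower bounds on the projected gradient, apply Theorem 3 to coordinate cubes centered at the origin.

- The set $B_2\cap wB_1$ contains the required cube with $d=\min\{p,\lfloor wn\epsilon\rfloor\}$. The case $w=1$ is $B_1$.
- A $\sqrt p\times\sqrt p$ matrix with entries bounded by $1/(n\epsilon)$ has nuclear norm at most $p^{3/4}/(n\epsilon)\le1$. So we may take $d=p$ in the last row.

For the Frank-Wolfe gap on $B_1$, take $f(x,z)=-zx_1$ with $z\in\{-1,0,1\}$, and $r=0$. Let $D_\pm$ contain $j=\lfloor1/\epsilon\rfloor$ copies of $\pm1$, padded with zeros. On $D_\pm$ we have $\mathcal G(x)=\frac jn(1\mp x_1)$.

Suppose that the gap is below $j/n$ with probability at least $0.9$ on both datasets. Then the event $\{x_1>0\}$ has probability at least $0.9$ on $D_+$ and at most $0.1$ on $D_-$. Group privacy gives $0.9\le0.1e+ej\delta\le0.1e+e/60$, which is false. Hence, on one of the two datasets, the gap is at least $j/n\ge1/(2n\epsilon)$ with probability greater than $0.1$. ∎
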